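# Guiding the Old $k$-Opt Algorithm by an Arbitrary Symmetric Function of the Edge Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed $k$, the $k$-opt algorithm for the metric TSP can stop at a tour that exceeds the optimum by a power of $n$. We determine how much is gained if the same $k$-changes are judged by some other function of the multiset of edge lengths. For every such function and every $2\le k\le \log n/(4\log\log n)$, some $n$-point metric space has a locally optimal tour with performance ratio $\Omega(\log n/\log\log n)$. This is best possible: 2-opt applied to the $(1-\epsilon)$th powers of the distances, with $\epsilon=(\log n)^{-1/4}$, has ratio $O(\log n/\log\log n)$ in every metric space.

## 1 Introduction

A local search algorithm consists of a neighborhood and a test that decides whether to move to a neighbor. In the $k$-opt algorithm for the traveling salesman problem, the neighbors of a tour arise by replacing at most $k$ edges, and the test compares total lengths. But the test need not use the quantity that one wants to minimize. In *non-oblivious* local search [10] it uses an auxiliary objective, and for several problems this improves the guarantee.

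This paper keeps the neighborhood of $k$-opt and lets the objective be any function of the multiset of edge lengths of the tour. We call such a function a *guide*. Examples are the sum of the squares, the product, and the variance of the lengths. A guide may depend on the number $n$ of points, and it need not be additive, monotone, or computable. The final tour is still measured by its ordinary length.

**Quality: how good can the local optima of a guide be?** For the ordinary objective in metric spaces, Chandra, Karloff and Tovey [5] prove that the performance ratio of 2-opt is at most $4\sqrt n$, and that the ratio of $k$-opt can be $\Omega(n^{1/(2k)})$. Hougardy, Zaiser and Zhong [8] obtain the tight bound $\sqrt{n/2}$ for 2-opt. For fixed $k\ge3$, Zhong [13] places the ratio between $\Omega(n^{2/(3k-3)})$ and $O(n^{1/k})$. Geometric instances behave much better. The ratio is $O(\log n)$ in any fixed normed space $\mathbb R^m$ [5], and it is $\Theta(\log n/\log\log n)$ for fixed $k$ in the Euclidean plane [4, 5].

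Transformed distances were used as a heuristic by Gu and Huang [7]. The closest work to ours is that of Levin and Yovel [11], who study 2-opt with the guides $\sum f(\ell)$ and give bounds modeled on those of [5]. (Their abstract states that these bounds hold for every nonnegative increasing $f$. This cannot include a polynomial lower bound for concave powers, as Lemma 3.2 below shows.) We know of no earlier subpolynomial guarantee for a guide in general metric spaces with $k$ fixed, and of no lower bound covering all guides. We prove the following.

- For every guide, all large $n$, and $2\le k\le\log n/(4\log\log n)$, there is an $n$-point metric space with a locally optimal tour whose performance ratio is at least $c\log n/\log\log n$. Here $c>0$ is an absolute constant.
- If $k=o(\log n)$, no choice of guides gives a bounded performance ratio in metric spaces.
- With the guide $\sum\ell^{1-\epsilon}$ and $\epsilon=(\log n)^{-1/4}$, 2-changes alone give performance ratio $O(\log n/\log\log n)$ in every metric space.

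**Speed: how soon is this guarantee reached?** Ordinary 2-opt can take exponentially many iterations, even in the plane [6]. A standard remedy is to ignore very small improvements; see [12]. Our upper bound survives this.

- A thresholded form of guided 2-opt has ratio $O(\log n/\log\log n)$ in every metric space and stops within $5n^2(\log n)^{1/4}$ iterations, whatever the initial tour and the order of the changes.

Thus for every fixed $k$ the best guide has worst-case ratio $\Theta(\log n/\log\log n)$. A change of objective gives all metric spaces the guarantee of the Euclidean plane, up to a constant factor, and it can do no more. We have not optimized the constants, which are large.

## 2 Preliminaries

Throughout, $(V,d)$ is a metric space with $n\ge4$ points and diameter $\Delta$. The length of a tour $T$ is $wt(T)$, and $OPT\ge2\Delta$ is the length of a shortest tour. Logarithms are to base 2. The triangle inequality gives the following.

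**Fact 2.1.** If $p\ge2$ points of $V$ are pairwise at distance at least $\delta$, then $OPT\ge p\delta$.

The *profile* $M(T)$ of a tour is the multiset of its $n$ edge lengths. A *guide* is a real-valued function $\Phi$ on multisets of $n$ positive numbers. A guide sees the instance only through the profile. Some such restriction is needed, since a rule with full access to the instance could steer toward an optimal tour computed in advance.

A *$k$-change* replaces $k$ edges of a tour by $k$ new edges so that a tour results. A tour $T$ is *$(\Phi,k)$-optimal* if $\Phi(M(T'))\ge\Phi(M(T))$ whenever $T'$ arises from $T$ by a $k'$-change with $k'\le k$. The *performance ratio* of $(\Phi,k)$ is the supremum of $wt(T)/OPT$ over all $n$-point metric spaces and all their $(\Phi,k)$-optimal tours. It is nonincreasing in $k$.

We orient each tour, so that an edge $(a,b)$ has a *tail* $a$ and a *head* $b$. The 2-change on nonadjacent edges $(a,b)$ and $(a',b')$ replaces them by $\{a,a'\}$ and $\{b,b'\}$.

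## 3 An Upper Bound on the Performance Ratio in Metric Spaces

Fix $0<\epsilon\le1/2$. Let $f(x)=x^{1-\epsilon}$ and $\Phi_\epsilon(M)=\sum_{\ell\in M}f(\ell)$. An edge is *long* if its length is at least $\Delta/n$. A tour is *$\epsilon$-stable* if every two distinct long edges $(a,b)$ and $(a',b')$ of it satisfy
$$f(d(a,a'))+f(d(b,b'))\ \ge\ \Big(1-\frac{\epsilon}{10}\Big)\big(f(d(a,b))+f(d(a',b'))\big).\tag{1}$$
Adjacent edges always satisfy (1), so every $(\Phi_\epsilon,2)$-optimal tour is $\epsilon$-stable.

**Theorem 3.1.** There is an absolute constant $C$ such that, for $0<\epsilon\le1/2$, every $\epsilon$-stable tour $T$ in an $n$-point metric space satisfies
$$wt(T)\le C\left(\frac{\log n}{\log(1/\epsilon)}+\epsilon^{-3}\right)OPT.$$
In particular, for $n\ge2^{16}$ and $\epsilon=(\log n)^{-1/4}$, the performance ratio of $(\Phi_\epsilon,2)$ is $O(\log n/\log\log n)$.

The proof uses two properties of $f$. Its concavity keeps the tails of edges of similar length apart, which already gives $O(\log n)$ for fixed $\epsilon$. Its closeness to a linear function lets us treat about $\log(1/\epsilon)$ length classes at the price of one, wherever the instance looks like a line. The places where it does not are paid for by a telescoping sum, in the spirit of Jones's theorem that a curve of finite length is nearly straight at most places and scales [9].

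### 3.1 Two Consequences of Stability

Let $T$ be $\epsilon$-stable. The first lemma plays the part that [5, Lemma 4.1] plays in normed spaces.

**Lemma 3.2.** If two distinct long edges of $T$ have lengths in $[s,2s)$, then their tails are at distance at least $\epsilon s/60$.

**Proof.** Let the lengths be $x$ and $y$, let the tails be at distance $\delta$, and put $F=f(x)+f(y)\ge2f(s)$. Both $x$ and $y$ are at most $\frac23(x+y)$, so
$$f(x+y)\le(2/3)^\epsilon F\le(1-\epsilon/3)F.$$
The heads are at distance at most $x+y+\delta$, and $f$ is increasing and subadditive. Hence (1) gives $(1-\epsilon/10)F\le2f(\delta)+(1-\epsilon/3)F$, and so $f(\delta)\ge(\epsilon/5)f(s)$. Therefore
$$\frac{\delta}{s}\ge\Big(\frac\epsilon5\Big)^{1/(1-\epsilon)}\ge\Big(\frac\epsilon5\Big)^{1+2\epsilon}\ge\frac{\epsilon}{25}\,e^{-2/e}\ge\frac{\epsilon}{60}.\qquad\blacksquare$$

Together with Fact 2.1, this shows that for every $s>0$,
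$$\text{the long edges with lengths in }[s,2s)\text{ have total length at most }120\cdot OPT/\epsilon.\tag{2}$$
The edges that are not long have total length at most $\Delta$. So $wt(T)=O(\epsilon^{-1}\log n)\cdot OPT$, which proves Theorem 3.1 when $\epsilon>10^{-10}$. For the rest of this section we assume $\epsilon\le10^{-10}$.

**Lemma 3.3.** Let $(a,b)$ and $(a',b')$ be distinct long edges of $T$, of length at most $S$, with $d(a,a')\le2S$. Then
$$d(a,a')+d(b,b')\ge d(a,b)+d(a',b')-25\epsilon S.$$

**Proof.** Inequality (1) is invariant under scaling, so let $S=1$. All four distances then lie in $[0,4]$. For $0<z\le4$, the mean value theorem gives $|f(z)-z|=\epsilon z^{1-\theta}|\ln z|$ for some $0<\theta<\epsilon$, and this is at most $6\epsilon$. Replacing $f$ by the identity in (1) thus costs at most $24\epsilon$. Dropping the factor $1-\epsilon/10$ costs at most $\epsilon/5$. ∎

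### 3.2 Many Length Classes at Once

Embed $V$ isometrically in $\mathbb R^n$ with the maximum norm, by $v\mapsto(d(v,w))_{w\in V}$. Let $\Gamma$ be the closed polygon traced by an optimal tour. We write $d$ also for the distance on $\Gamma$, and $B(x,\rho)$ for a closed ball in $\Gamma$.

The *weight* of a family of sets is the sum of their diameters. An *$r$-cover* is a finite cover of $\Gamma$ by nonempty closed subsets of diameter at most $r$. Let $h(r)$ be the infimum of the weights of $r$-covers. Then $h$ is nonincreasing, and cutting $\Gamma$ into short arcs shows that $0\le h(r)\le OPT$.

Let $Q$ be the power of 2 with $1/(2000\epsilon)<Q\le1/(1000\epsilon)$.

**Lemma 3.4.** Let $0<S\le\Delta/2$, $s=S/Q$ and $r=\epsilon s/1000$. The long edges of $T$ with lengths in $[s,S)$ have total length at most
$$5040\cdot OPT+8400\,\epsilon^{-3}\big(h(r)-h(14S)\big).$$

**Proof.** Let $E$ be this set of edges, and put $\eta=\epsilon S$. Note that $2r\le\eta\le s/1000$. Fix $\zeta>0$ and an $r$-cover $\mathcal U$ of weight at most $h(r)+\zeta$. For $A\subseteq\Gamma$, let $\nu(A)$ be the weight of the members of $\mathcal U$ contained in $A$.

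A *chain* is a sequence of distinct members of $\mathcal U$, each meeting the next. Since $\Gamma$ is connected, any two of its points are joined by a chain, and the weight of that chain is at least their distance.

**Claim 3.5.** For $x\in\Gamma$ and $r\le\rho\le S$, the ball $B(x,\rho)$ contains a chain of weight at least $\rho-r$ whose first member contains $x$.

**Proof.** Some point of $\Gamma$ is at distance at least $\Delta/2\ge\rho$ from $x$. Join $x$ to it by a chain, and take the longest initial part of weight at most $\rho$. ∎

Call the tail $a$ of an edge of $E$ *flat* if
$$\nu(A)\le\operatorname{diam}A+\eta\quad\text{for every nonempty }A\subseteq B(a,3S),$$
and *rough* otherwise.

**Claim 3.6.** The edges of $E$ with rough tails have total length at most $8400\,\epsilon^{-3}(h(r)-h(14S)+\zeta)$.

**Proof.** Let $N$ be a maximal set of rough tails at pairwise distances greater than $6S$. Assign each member of $\mathcal U$ that lies in $B(a,7S)$ for some $a\in N$ to one such $a$. The balls $B(a,3S)$ are disjoint, so we may require that members lying in $B(a,3S)$ are assigned to $a$. Let $W_a$ be the weight assigned to $a$.

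We make the cover lighter near each $a\in N$. If $W_a\ge28S$, replace all members assigned to $a$ by their union. This saves at least $W_a-14S\ge W_a/2$. If $W_a<28S$, take a set $A$ witnessing that $a$ is rough, and replace the members inside $A$ by their union. This saves at least $\eta\ge\epsilon W_a/28$. The result is a $14S$-cover, so
$$\sum_{a\in N}W_a\le\frac{28}{\epsilon}\big(h(r)-h(14S)+\zeta\big).$$

Now divide $[s,S)$ into $\log Q\le1/\epsilon$ intervals of the form $[s',2s')$, and consider the edges with rough tails in one of these classes. By Lemma 3.2, the balls of radius $\epsilon s'/125$ about their tails are disjoint. Each of these balls lies in $B(a,7S)$ for some $a\in N$. By Claim 3.5, each contains members of total weight at least $\epsilon s'/150$. So these edges have total length at most $(300/\epsilon)\sum_aW_a$. Summing over the classes proves the claim. ∎

Next fix a flat tail $a$. Form the intersection graph of the members of $\mathcal U$ contained in $B(a,3S)$. A *strand* is the union of the members in one component of this graph, provided that it meets $B(a,2S)$. The strands are disjoint and cover $B(a,2S)$.

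**Claim 3.7.** There are at most six strands. On each strand $P$ there is a real function $\varphi_P$ such that
$$d(x,y)-6\eta\le|\varphi_P(x)-\varphi_P(y)|\le d(x,y)\qquad(x,y\in P).$$

**Proof.** By Claim 3.5 with $\rho=S$, the component forming a strand has weight at least $S-r$. By flatness, all components together have weight at most $6S+\eta$. So there are at most six strands.

Choose $p,q\in P$ with $d(p,q)=\operatorname{diam}P$, and set $\varphi_P(x)=d(p,x)$. The upper bound is the triangle inequality.

For the lower bound, join $p$ to $q$ by a chain in the component. The chain has weight at least $d(p,q)$, and by flatness the whole component has weight at most $d(p,q)+\eta$. Hence the members off the chain have total weight at most $\eta$, and every point of $P$ is within $\eta$ of a point on the chain. If $x$ and $y$ lie on the chain in this order, then
$$d(p,x)+d(x,y)+d(y,q)\le d(p,q)+\eta+2r\le d(p,y)+d(y,q)+2\eta.$$
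Thus $d(x,y)\le\varphi_P(y)-\varphi_P(x)+2\eta$. Passing to arbitrary points of $P$ adds at most $4\eta$. ∎

The next argument represents edges by disjoint squares, an idea taken from [8].

**Claim 3.8.** The edges of $E$ with tails in $B(a,S)$ have total length at most $5040S$.

**Proof.** Both ends of such an edge lie in strands. There are at most 36 ordered pairs $(P,P')$ of strands, allowing $P=P'$. It suffices to prove the bound $140S$ for the edges with tail in $P$ and head in $P'$.

Let $(a_0,b_0)$ be a shortest such edge, and let $g\ge s$ be its length. For each such edge $e=(a_e,b_e)$, of length $\ell_e$, put
$$\xi_e=\varphi_P(a_e)-\varphi_P(a_0),\qquad \xi'_e=\varphi_{P'}(b_e)-\varphi_{P'}(b_0).$$
Associate with $e$ the open axis-parallel square with center $(\xi_e+\xi'_e,\ \xi_e-\xi'_e)$ and half-side $\rho_e=\ell_e-s/4$. Since $|\xi_e|\le2S$ and $|\xi_e'|\le4S$, all the squares lie in $[-7S,7S]^2$.

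By Lemma 3.3 and Claim 3.7, the centers belonging to distinct edges $e$ and $\tilde e$ are at distance
$$|\xi_e-\xi_{\tilde e}|+|\xi'_e-\xi'_{\tilde e}|\ \ge\ \ell_e+\ell_{\tilde e}-37\eta\ \ge\ \rho_e+\rho_{\tilde e}$$
in the maximum norm. So the squares are disjoint.

The triangle inequality gives $|d(a_e,a_0)-d(b_e,b_0)|\le\ell_e+g$. Hence one coordinate of the center belonging to $e$ has absolute value
$$\big||\xi_e|-|\xi'_e|\big|\le\ell_e+g+6\eta<\rho_e+2g.$$
The projection of the square on that axis meets $(-2g,2g)$ and is longer than $g$. It therefore contains one of $0,\pm g,\pm2g$.

So each square meets one of ten fixed lines, in a segment of length $2\rho_e\ge\ell_e$. The segments on one line are disjoint and have total length at most $14S$. ∎

Take a maximal set of flat tails at pairwise distances greater than $S$. By Fact 2.1 it has at most $OPT/S$ elements, and every flat tail is within $S$ of one of them. By Claim 3.8, the edges with flat tails have total length at most $5040\cdot OPT$. Adding Claim 3.6 and letting $\zeta\to0$ completes the proof of Lemma 3.4. ∎

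**Proof of Theorem 3.1.** By (2), the edges of length at least $\Delta/2$ contribute $O(OPT/\epsilon)$. The edges that are not long contribute at most $\Delta$.

For the others, put $S_i=Q^{-i}\Delta/2$ and apply Lemma 3.4 with $S=S_i$ for $0\le i<\lceil\log n/\log Q\rceil$. Since $\epsilon\le10^{-10}$, we have $Q\ge14$ and $Q^{-2}\le\epsilon/1000$. So the difference $h(r)-h(14S)$ in the $i$th application is at most $h(S_{i+3})-h(S_{i-1})$. These differences telescope to at most $4\cdot OPT$. Finally, $\log Q\ge\frac12\log(1/\epsilon)$. ∎

## 4 A Lower Bound for Every Guide

**Theorem 4.1.** Let $k\ge2$ and $R\ge2$ be integers, and let $n\ge(2R)^{2k}(2kR)^{2R+4}$. For every guide $\Phi$ there is an $n$-point metric space, with integer distances, that has a $(\Phi,k)$-optimal tour $T$ with $wt(T)/OPT\ge R/604$.

**Corollary 4.2.** For all large $n$ and $2\le k\le\log n/(4\log\log n)$, the infimum over all guides $\Phi$ of the performance ratio of $(\Phi,k)$ is $\Theta(\log n/\log\log n)$, with absolute constants. If $2\le k=o(\log n)$, this infimum tends to infinity with $n$.

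**Proof.** For the first statement take $R=\lfloor\log n/(10\log\log n)\rfloor$. For large $n$, we have $(2R)^{2k}\le(\log n)^{2k}\le\sqrt n$ and $(2kR)^{2R+4}\le(\log n)^{4R+8}\le\sqrt n$. So Theorem 4.1 applies, and Theorem 3.1 gives the upper bound. If $k=o(\log n)$, then Theorem 4.1 applies to every fixed $R$ once $n$ is large. ∎

We never examine $\Phi$. Instead we construct a finite family of profiles that $k$-changes cannot leave: each member is the profile of a bad tour, in an instance of its own, all of whose neighbors have profiles in the family. A member that minimizes $\Phi$ then yields a bad local optimum.

### 4.1 A Closed Family of Profiles

**Fact 4.3.** [3, Chapter III, Theorem 1.4′] Let $\delta,g\ge3$ and $q\ge((\delta-1)^{g-1}-1)/(\delta-2)$ be integers. Then some $\delta$-regular graph on $2q$ vertices has girth at least $g$.

Apply this with $\delta=2R$, $g=2k$ and $q=(2R)^{2k-1}$. Let $H$ be a connected component of the resulting graph, and let $m$ be its number of edges. Then $H$ is Eulerian and has $m/R$ vertices. The paths of length $k-1$ from a fixed vertex have distinct ends, so $H$ has at least $4\cdot3^{k-2}\ge k^2$ vertices. With $K=k^2R$, we obtain
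$$K\le m\le(2R)^{2k}.$$

Put $t_0=1$. For each *level* $j=1,\dots,R$ put
$$u_j=2R\,t_{j-1},\qquad t_j=Ku_j,\qquad \psi_j(x)=\min\{t_j,\ u_j\lfloor x/u_j\rfloor\}.$$
Note that $2ku_j\le t_j$. Let $D=t_R=(2k^2R^2)^R$ and $L=n/150$. The hypothesis on $n$ implies
$$L\ge KmD.\tag{3}$$

Write $\Psi_j(M)=\sum_{\ell\in M}\psi_j(\ell)$. Let $\mathcal F$ be the family of all multisets $M$ of $n$ integers from $\{1,\dots,D\}$ such that
$$\Psi_j(M)\ge L\qquad\text{for }j=1,\dots,R.$$
This family is finite. It is nonempty, since it contains the multiset of $n$ copies of $D$.

**Lemma 4.4.** For every $M\in\mathcal F$ there are an $n$-point metric space with distances in $\{1,\dots,D\}$ and a tour $T$ such that

1. $M(T)=M$;
2. $OPT\le302L$;
3. $M(T')\in\mathcal F$ whenever $T'$ arises from $T$ by a $k'$-change with $k'\le k$.

**Proof of Theorem 4.1.** Apply Lemma 4.4 to a member $M$ of $\mathcal F$ that minimizes $\Phi$. By parts 1 and 3, the tour $T$ is $(\Phi,k)$-optimal.

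We claim that $\sum_j\psi_j(x)\le2x$ for all $x\ge0$. The sum is zero if $x<u_1$. Otherwise the largest $j$ with $u_j\le x$ contributes at most $x$, and the lower levels together contribute at most $2t_{j-1}\le x$. Hence $wt(T)\ge RL/2$, and part 2 finishes the proof. ∎

It remains to prove Lemma 4.4. The sum $\Psi_j$ can drop when edges are cut into pieces that round down, or when they are merged into an edge longer than $t_j$. We protect the shorter edges of a level by laying them along Euler tours of $H$, as in [5, Lemma 3.6]. We protect the longer ones by raising them, well separated, above a line that all levels share. This second device adapts the layered construction of [5, Theorem 4.3], which goes back to [1, 2].

### 4.2 The Construction

We work in a *network* $G$, that is, a finite connected union of segments with its shortest-path distance $d_G$. We place $n$ *cities* at points of $G$, possibly several at one point. For distinct cities we set
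$$d(x,y)=\min\{D,\ \max\{1,\lceil d_G(x,y)\rceil\}\}.$$
Each of the three operations preserves the triangle inequality, so $d$ is a metric. Also $d\le d_G+1$. So if a connected subnetwork of total length $\Lambda$ contains all the cities, then
$$OPT\le2\Lambda+n.\tag{4}$$

The following lemma lets us cross a given distance with steps of prescribed lengths.

**Lemma 4.5.** Let $P$ be a segment of length $w\ge2\lambda$, and let a list of numbers in $(0,\lambda]$ have sum at least $w$. One can attach to $P$ a pendant segment of length at most $\lambda$, called a *twig*, so that the following holds. The resulting tree contains a sequence of points, leading from one end of $P$ to the other, whose consecutive distances are the numbers of the list in some order.

**Proof.** Let $P=[0,w]$. Let $\alpha\ge\beta$ be the two largest numbers of the list, and put $\tau=w-\alpha\ge\beta$. Start at 0 and use the other numbers one at a time, stepping right from positions at most $\tau$ and left from all others.

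This walk stays in $P$, and once it enters $[\tau-\beta,\tau+\beta]$ it remains there. It does enter, because its steps sum to at least $\tau-\beta$. So it ends at a point $p$ for which $g=w-p$ lies in $[\alpha-\beta,\alpha+\beta]$.

Attach a twig of length $(\alpha+\beta-g)/2$ at the point $p+(g+\alpha-\beta)/2$. Its tip is at distance $\alpha$ from $p$ and at distance $\beta$ from $w$. ∎

Fix $M\in\mathcal F$. Call level $j$ *tight* if $\Psi_j(M)<2L$. A change of at most $k$ edges lowers $\Psi_j$ by at most $kt_j\le L$. So only tight levels matter for part 3 of Lemma 4.4.

Suppose first that no level is tight. Divide $M$ into two lists, each of sum at least $2D$. Apply Lemma 4.5 with $\lambda=D$ to go out and back along a segment of length $2D$. The network has length at most $4D$, and Lemma 4.4 follows from (3) and (4).

From now on some level is tight. Let $j_0$ be the lowest one, and put $\lambda=u_{j_0}$.

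**Sorting the lengths.** The elements of $M$ smaller than $\lambda$ are *fillers*. For any other element $\ell$, its *level* is the largest tight $j$ with $u_j\le\ell$, and its *value* is $\psi_j(\ell)$. The values at any one level sum to less than $2L$.

For each tight $j$ and each value $v\le t_j/k$, divide the elements of level $j$ and value $v$ into groups of exactly $m$, leaving fewer than $m$ over. These groups are *batches*. Every element of such a batch lies in $[v,2v)$. An element that is neither a filler nor in a batch is an *arch*. Batches and arches together are called *units*.

At level $j$ there are at most $2kL/t_j$ arches of value greater than $t_j/k$. There are at most $Km\le L/t_j$ other arches. Hence
$$\text{there are at most }3kL/t_j\text{ arches of level }j.\tag{5}$$
Since $L\le\Psi_{j_0}(M)<2L$, the number of elements that are not fillers is at least $L/D>m$ and at most $2L/\lambda$. So there are at least two units and at most $2L/\lambda$.

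**Placing the units.** The network starts from a segment $[0,60L]$, the *spine*. A batch will have one *foot* on the spine. An arch of length $\ell$ will have two feet, at distance $\ell$ from each other. For tight $j$ and a foot $x$ of a unit of level at least $j$, define
$$r_j(x)=\begin{cases}v+2ku_j&\text{if the unit is an arch of level $j$ and value $v$,}\\ 2t_j&\text{otherwise.}\end{cases}$$
In both cases $2ku_j\le r_j(x)\le2t_j$.

**Claim 4.6.** The feet can be placed so that $|x-y|\ge r_j(x)$ whenever $j$ is tight and $x,y$ are feet of different units of level at least $j$.

**Proof.** For tight $j$, we first bound the sum of $r_j$ over all feet of level at least $j$.

- An arch of level $j$ and value $v$ contributes $2v+4ku_j$.
- A batch of level $j$ contributes $2t_j\le2mu_j$, at most twice its total value.
- A unit of higher level contributes at most $4t_j$, and $\psi_j$ equals $t_j$ on each of its elements.

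By (5), the sum is at most $4\Psi_j(M)+12L/R<14L$.

Place the units in order of decreasing level, and within level $j$ in order of nonincreasing $r_j$. When placing a unit of level $j$, keep each of its feet at distance at least $r_j(y)$ from every earlier foot $y$. This excludes a set of positions for its left foot of measure less than $56L$. Since $D\le L$, some position remains.

Suppose $x$ has level $i$ and $y$ is a foot of an earlier unit. Then $|x-y|\ge r_i(y)\ge r_i(x)$. For $j<i$ we also have $r_i(y)\ge u_i\ge2t_j=r_j(x)=r_j(y)$. ∎

For an arch of level $j$ and length $\ell$, attach a segment of length $ku_j$, a *post*, at each foot. Join the tops of the two posts by a segment of length $\ell$, a *span*. Put a city at each top. These two cities are the *terminals* of the arch.

For a batch of level $j$ with elements $\ell_1,\dots,\ell_m$, take an Euler tour $w_0,w_1,\dots,w_m=w_0$ of $H$. Create cities $z_0,\dots,z_m$, and join $z_{i-1}$ to $z_i$ by a span of length $\ell_i$. Create a point, a *hub*, for each vertex of $H$. Join $z_i$ to the hub of $w_i$ by a *spoke* of length $u_j/R=2t_{j-1}$. Identify the hub of $w_0$ with the foot of the batch. The terminals of the batch are $z_0$ and $z_m$, and their spokes are its posts.

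Contracting the spokes of a batch, together with everything outside the batch, turns its spans into the edges of $H$. Therefore:

$(*)$ For any closed walk made of whole segments, the spans of a batch that it traverses an odd number of times form a subgraph of $H$ with even degrees. So there are either none or at least $2k$ of them.

Let $\pi$ be the map from the network to the spine that fixes the spine, collapses posts and batches to their feet, and carries the span of each arch isometrically onto the interval between its feet. The length of a walk from $x$ to $y$ is at least $|\pi(x)-\pi(y)|$ plus the length it spends in collapsed parts.

**Claim 4.7.** Every span is a shortest path between its ends. For terminals of different units, the path down one post, along the spine, and up the other post is a shortest path.

**Proof.** For the span of an arch, apply $\pi$. For a span in a batch of value $v$, any other simple path between its ends uses at least $2k-1\ge3$ spans of the batch, by $(*)$. That path has length at least $3v$, whereas the span has length less than $2v$.

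A walk between terminals of different units must traverse a whole post or spoke of each of the two units. These parts are collapsed by $\pi$, which gives the second statement. ∎

**The tour.** Form a multigraph on the feet, with an edge for each arch and a loop for each batch. Going from left to right, join each two consecutive feet by one or two further edges, so as to make the degree of the left one even. The last degree is then even too, and the multigraph is connected.

An Euler tour of this multigraph gives a cyclic order of the units and a direction for each. The tour $T$ takes the units in this order, and passes through each from one terminal to the other along all its spans.

Between consecutive units lies a *gap*, the shortest path of Claim 4.7 from the exit terminal of one to the entry terminal of the next. Each gap has length at least $2\lambda$, by Claim 4.6. The parts of the gaps on the spine have total length at most $120L$.

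By (5), the posts of the arches have total length at most $6L/R$ per level. The $m+1$ spokes of a batch have total length at most $2/R$ times its total value, which gives at most $4L/R$ per level. So all posts and spokes together have length at most $10L$, and the gaps have total length at most $130L$.

There are at least $n-2L/\lambda\ge149L$ fillers, each at least 1. Give fillers to each gap in turn until their sum reaches its length. This uses fillers of total size at most $130L+(2L/\lambda)\lambda=132L$, so there are enough. Give all remaining fillers to the last gap. Now cross each gap by Lemma 4.5, putting a new city at each intermediate point of the sequence. The twigs change no existing distance, and we extend $\pi$ by collapsing them.

This completes $G$ and $T$. By Claim 4.7, the $d_G$-lengths of the edges of $T$ are exactly the elements of $M$. These are integers in $[1,D]$, so they are also the $d$-lengths. Thus there are $n$ cities, and part 1 of Lemma 4.4 holds.

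For part 2, take the spine, the posts and spokes, the twigs, and in each batch the spans of one spanning tree of $H$. This subnetwork is connected and contains every city. The twigs have total length at most $2L$. In a batch of value $v$ we took fewer than $m/R$ spans, each shorter than $2v$, so these spans contribute at most $4L/R$ per level. The subnetwork therefore has length at most $(60+10+2+4)L=76L$. By (4), $OPT\le302L$.

### 4.3 The Effect of a $k$-Change

All distances lie in $\{1,\dots,D\}$, so part 3 of Lemma 4.4 follows from the next claim.

**Claim 4.8.** If $j$ is tight and $T'$ arises from $T$ by a $k'$-change with $k'\le k$, then $\Psi_j(M(T'))\ge\Psi_j(M)$.

**Proof.** For an edge $e$ write $\psi(e)=\psi_j(d(e))$. Since $d\ge\min\{D,d_G\}$ and $D\ge t_j$, we have $\psi(e)\ge\psi_j(d_G(e))$.

Each city meets as many removed edges as added edges. So these edges decompose into closed trails that alternate between removed and added edges. It suffices to show, for one such trail $W$, that the sum of $\psi$ over its added edges is at least the sum over its removed edges.

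Call a removed edge of $W$ *essential* if its length is at least $u_j$. The other removed edges have $\psi=0$, so we may assume that an essential edge exists. Every essential edge is a span of a unit of level at least $j$.

Give $W$ a direction. For an essential edge $e$, let $e^+$ be the next one, with $e^+=e$ if there is only one. The *link* $Z(e)$ is the part of $W$ from the end $a$ of $e$ to the start $b$ of $e^+$. It has fewer than $2k$ edges, and it begins and ends with added edges. Let $\psi(Z)$ denote the sum of $\psi$ over the added edges of a link $Z$.

Replace each edge of $Z$ by a shortest path in $G$. We call the resulting walk the *route* of $Z$ and write $|Z|$ for its length. No city lies in the interior of a span, so each of these shortest paths uses a span entirely or not at all. A path that uses a span of length at least $u_j$ must belong to an added edge. Moreover,
$$\psi(Z)\ge\min\{t_j,\ |Z|-2ku_j\}.\tag{6}$$
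Indeed, unless some added edge of $Z$ has $\psi=t_j$, each edge $e'$ of $Z$ satisfies $d_G(e')<\psi(e')+u_j$.

In the following three cases we show that $Z=Z(e)$ *pays for* $e$, meaning that $\psi(Z)\ge\psi(e)$.

**Case 1:** $e$ and $e^+$ lie in different units. Then $\pi(a)$ and $\pi(b)$ are feet of these units, so $|Z|\ge r_j(\pi(a))$ by Claim 4.6. If $e$ is an arch of level $j$, then (6) gives $\psi(Z)\ge\psi(e)$. For any other $e$, it gives the stronger bound $\psi(Z)\ge t_j$.

**Case 2:** $e$ and $e^+$ lie in the same arch, of length $\ell$. Then $e^+=e$, and $Z$ joins the two terminals. If the route uses the span of the arch, then some added edge of $Z$ has $d_G$-length at least $\ell$, and this edge pays for $e$. Otherwise the route traverses both posts. Then $|Z|\ge\ell+2ku_j$, and (6) applies.

**Case 3:** $e$ and $e^+$ lie in the same batch, of level $i>j$. A city of the batch that is not a terminal is at $d_G$-distance at least $2t_{i-1}\ge2t_j$ from every other city. So if $a$ or $b$ is not a terminal, then the first or last edge of $Z$ has $\psi=t_j$. If both are terminals, they are distinct, since a terminal meets only one span. Then $|Z|\ge2t_{i-1}\ge2t_j$, and (6) gives $\psi(Z)\ge t_j$.

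Thus every essential edge that is not in a batch of level $j$ is paid for by its own link. At most $k$ essential edges lie in batches of level $j$, and each has value at most $t_j/k$. So together they need at most $t_j$. We may assume that there is such an edge, and we let $U$ be its batch.

Suppose that some essential edge lies outside $U$. Then some essential edge $e$ in $U$ has $e^+$ outside $U$. By Case 1, $\psi(Z(e))\ge t_j$. This link has not yet been used, and it pays for all the remaining edges.

Suppose instead that the set $X$ of essential edges lies entirely in $U$. Let $v$ be their common value. If some added edge of $W$ has $\psi=t_j$ we are done, so assume that none does.

The routes of the links, together with the spans in $X$, form a closed walk. Let $Y$ be the set of spans of $U$ that the routes traverse an odd number of times in total. By $(*)$, the symmetric difference of $X$ and $Y$ is empty or has at least $2k$ elements. Since $|X|\le k$, in both cases $|Y|\ge|X|$.

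Finally, $v$ is a multiple of $u_j$. So an added edge whose path uses $c$ spans of $U$ has $\psi\ge\min\{t_j,cv\}$, and hence $\psi\ge cv$. The added edges of $W$ therefore contribute at least $v|Y|\ge v|X|$. ∎

This proves Lemma 4.4, and with it Theorem 4.1.

## 5 Running Time of Guided 2-Opt

*Thresholded 2-opt* with parameter $\epsilon$ starts from any tour. As long as two long edges violate (1), it picks any such pair and makes the 2-change on it.

**Theorem 5.1.** For $0<\epsilon\le1/2$, thresholded 2-opt stops within $5n^2/\epsilon$ iterations in every $n$-point metric space. For $n\ge2^{16}$ and $\epsilon=(\log n)^{-1/4}$, its output has length $O(\log n/\log\log n)\cdot OPT$.

**Proof.** A pair that violates (1) is nonadjacent, so the 2-change exists. Both removed edges are long, so the change lowers $\Phi_\epsilon$ by at least
$$\frac{\epsilon}{10}\cdot2f(\Delta/n)\ \ge\ \frac{\epsilon f(\Delta)}{5n}.$$
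Since $0<\Phi_\epsilon\le nf(\Delta)$ throughout, there are at most $5n^2/\epsilon$ iterations. The final tour is $\epsilon$-stable, so Theorem 3.1 applies. ∎

## 6 Open Problems

- The exponent in our best guide depends on $n$. Is there a single function $f$, independent of $n$, for which the guide $\sum f(\ell)$ gives 2-opt a ratio of $o(\log n)$?
- A guide does not see the order of the lengths along the tour. Does the lower bound remain true for objectives that depend on their cyclic sequence?
- Suppose that a 2-change may be accepted or rejected on the basis of all six distances among its four points. Is there such a rule that always terminates and has a constant performance ratio?
- For fixed $k$, is the ratio of the best guide asymptotic to $c_k\log n/\log\log n$ for some constant $c_k$? If so, does $c_k$ depend on $k$?
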